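\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}{e_\uparrow}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Transfer of Basins of Attraction along Trim Curves, and Aircraft Control through Stall without Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous flight controllers with large domains of attraction have relied on aerodynamic models that exclude stall. We lift this restriction, for constant set points, through a general property of control-affine systems. Suppose that a smooth static feedback makes an equilibrium locally exponentially stable. Suppose that a path of equilibria starts there, stays in the basin, and has stabilizable linearizations with independent inputs and controllable subspaces of dimension at least four. We prove that the other end of the path can be stabilized with exactly the same basin, by changing the feedback only near the path. The number four cannot be lowered. For aircraft with quadratic, dissipative aerodynamics, we deduce that a trim can be stabilized from every velocity and from every attitude other than a half turn from hover, with positive bounded thrust and any bound on the angular velocity. The trim must have positive thrust, must not be exactly inverted, and must have a transverse aerodynamic force that is restoring in sign or in slope. No symmetry is required and stall is allowed. In the plane, one law, differentiable in the set point, covers any compact set of such trims whose incidences lie in a closed restoring range.
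\end{abstract}

\section{Introduction}

Hover is an easy flight condition to stabilize. The air can only remove energy from a vehicle that is trying to stop, so the controller may ignore aerodynamics. Cruise is harder, since lift must carry the weight and depends on the attitude in a non-monotone way. This paper shows that, as far as the achievable domain of attraction is concerned, the second problem reduces to the first.

The vectored-thrust method \cite{hua} gives large domains of attraction when the external force does not depend on the attitude. Pucci \cite{pucci} extends it to planar bodies with lift, aiming at one controller for the whole flight envelope, without switching. His result is local for general coefficients. It is quasi-global under \emph{spherical equivalency}, an identity between lift and drag, provided that a transformed external force does not vanish. The sign of the thrust is left free. The three-dimensional designs \cite{phms,kai} rest on related special models.

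Stall breaks this structure. It is shown in \cite{pucci} that the level-flight equilibria of a NACA airfoil form a curve with two folds, so the equilibrium attitude jumps as the speed increases. This obstacle is studied further in \cite{folk}. Transitions between hover and cruise are commonly handled by hybrid logic \cite{casau}, or by planning followed by local tracking \cite{lu}.

The folded curve is nevertheless connected, and it ends at hover. This raises a question that makes sense for any control system. \emph{If one equilibrium has a continuous static stabilizer with a large basin, do the equilibria connected to it have one too?}

Paths of equilibria have long been used in control. Gain scheduling \cite{rugh} gives local results along them, and quasi-static deformation \cite{coron} gives controllability between their ends. Lyapunov-based scheduling \cite{mcconley}, hierarchical switching \cite{leonessa} and reference governors \cite{garone} chain basins together by switching or by adding a state. These methods do not answer the question, because controllability and local stabilizability do not imply global stabilizability by continuous static feedback \cite{sontag}. Almost global results such as \cite{rifford} leave an exceptional set that is not prescribed. Work on uniting local and global controllers \cite{prieur} concerns a single equilibrium.

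We prove that the answer is yes for control-affine systems whose linearizations along the path are stabilizable, with controllable subspaces of dimension at least four (Theorem~\ref{th:path}). The basin is preserved exactly, and so are open convex input constraints. In dimension three the answer can be no (Theorem~\ref{th:counter}). To our knowledge neither fact was known. The main tool is a minimum-phase criterion that holds in every dimension and handles a family of set points with one law (Theorem~\ref{th:criterion}).

For aircraft, these results give quasi-global stabilization with positive thrust and without spherical equivalency, in the plane (Theorem~\ref{th:plane}) and in space (Theorem~\ref{th:space}). For a symmetric airfoil with axial thrust, where \cite{pucci,phms} ask $c_D+c_L\cot\alpha$ to be constant, we ask it to be positive. Unlike those works, we treat only constant or slowly varying references.

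Section~\ref{sec:background} fixes the models and definitions. Section~\ref{sec:transfer} states the transfer theorems, and Section~\ref{sec:counter} the counterexample. Section~\ref{sec:aircraft} deals with aircraft. All proofs are collected in the Appendix.

\section{Background}
\label{sec:background}

\subsection{Notation}
\begin{itemize}
\item Smooth means $C^\infty$. A \emph{cut-off} is a smooth function with values in $[0,1]$.
\item The differential $dV$ is a row vector, and $L_XV=dV\,X$.
\item In $\R^3$, $\hat\omega v=\omega\times v$. In $\R^2$, $\omega$ is a scalar, $\hat\omega v=\omega(-v_2,v_1)$, and $a\times b=a_1b_2-a_2b_1$.
\item The unit vector $e$ is the thrust direction in the body frame, and $v_\perp=v-(e\cdot v)e$.
\end{itemize}

\subsection{Equations of motion}
We use the model of \cite{pucci,phms} in dimension $d=2$ or $3$, with unit mass and constant wind. Let $v\in\R^d$ be the air velocity in the body frame and $R\in SO(d)$ the attitude. The inertial frame is chosen so that the thrust points upward when $R=I$. Then $\up=R^\top e$ is the upward vertical seen from the body, and
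\begin{equation}
\label{eq:aircraft}
\dot v=-\hat\omega v+f(v)+Te-g\up,\qquad \dot R=R\hat\omega .
\end{equation}
The inputs are the thrust $T$ and the angular velocity $\omega$. We constrain them by
\begin{equation}
\label{eq:limits}
0<T<\bar T,\qquad |\omega|<\bar\omega .
\end{equation}

\subsection{Aerodynamic forces}
\begin{assumption}
\label{as:aero}
The force satisfies $f(sv)=s^2f(v)$ for $s\ge0$, and $v\cdot f(v)<0$ for $v\ne0$. Away from $v=0$ it is $C^1$ if $d=2$, and smooth if $d=3$.
\end{assumption}
This is the usual steady model with positive drag. It implies that $f$ is $C^1$ on $\R^d$, with $Df(0)=0$.

\begin{definition}
A velocity $v\ne0$ is \emph{restoring} if $v_\perp\cdot f_\perp(v)<0$, or if the matrix $\partial f_\perp/\partial v_\perp$ is Hurwitz at $v$.
\end{definition}
This property depends only on the direction of $v$, that is, on the incidence. The first alternative involves no derivative and tolerates any lift slope. The second is meant for small incidences, where camber or a tilted thrust axis may violate the first.

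For a symmetric airfoil with thrust along its axis,
\begin{equation}
\label{eq:sym}
f_\perp=-k_a|v|\,\bar c(\alpha)\,v_\perp,\qquad \bar c=c_D+c_L\cot\alpha .
\end{equation}
Here $k_a>0$, $\alpha$ is the angle of attack, $c_L$ and $c_D$ are the lift and drag coefficients, and $\bar c$ is extended by continuity at $0$ and $\pi$. If $\bar c>0$, every nonzero velocity is restoring.

\subsection{Problem statement and preliminary definitions}
Consider, on a manifold $M$ of dimension $n$, a $C^1$ system
\begin{equation}
\label{eq:system}
\dot x=F(x,u)=F_0(x)+G(x)u,\qquad u\in U,
\end{equation}
with $U\subset\R^m$ open and convex. A \emph{trim} is a state $x$ at which $G(x)$ is injective and $F(x,\bar u)=0$ for some $\bar u\in U$. Its linearization is $A=\partial_xF(x,\bar u)$, $B=G(x)$.

Let $\cE$ be the set of trims with $(A,B)$ stabilizable. At these points $[A\ B]$ is onto. Hence $\cE$ is an $m$-dimensional submanifold, as regular as $F$, with tangent space
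\[
E=\{\xi: A\xi\in\im B\}.
\]

\begin{definition}
A $C^1$ feedback $k:M\to U$ \emph{stabilizes $x_0$ with basin $\cB$} if the field $X(x)=F(x,k(x))$ vanishes at $x_0$, has a Hurwitz Jacobian there, and the domain of attraction of $x_0$ is exactly $\cB$.
\end{definition}
Given such a feedback, we want to stabilize other trims with the same basin.

A basin is diffeomorphic to $\R^n$ \cite{wilson}, so we use global coordinates on $\cB$ with $x_0=0$. By a \emph{Lyapunov function} we mean a proper $C^1$ function $V:\cB\to[0,\infty)$ with $V(0)=0$ and
\begin{equation}
\label{eq:lyap}
\nabla V(x)=P_0x+o(|x|),\qquad L_XV\le-c|x|^2 .
\end{equation}
Here $P_0=P_0^\top>0$, and the inequality is required on each compact subset of $\cB$, with some $c>0$ depending on the subset.

A smooth Lyapunov function always exists. Take $\beta q+\varphi(V_K)$, where $q$ is a local quadratic Lyapunov function, $\beta$ is a cut-off equal to one near $0$, $V_K$ is given by Kurzweil's converse theorem \cite{kurzweil}, and $\varphi$ vanishes near $0$ and then increases steeply.

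Conversely, a change of $k$ on a compact subset of $\cB$ preserves the basin if the new field has a Lyapunov function. This holds for $C^1$-small changes that fix $k(x_0)$. In particular, $k$ can be smoothed on any compact subset of $\cB$.

\section{Transfer of the basin of attraction}
\label{sec:transfer}

\subsection{Minimum-phase Lyapunov functions}
Fix a point of $\cE$. Call a matrix $P=P^\top>0$ \emph{admissible} if $\xi^\top PA\xi<0$ whenever $\xi\ne0$ and $B^\top P\xi=0$. Any Lyapunov matrix of a stable linear closed loop is admissible. In particular $P_0$ is admissible at $x_0$. Let $W(P)$ be the $P$-orthogonal complement of $E$.

\begin{definition}
A row vector $p$ is \emph{minimum phase} if $pB\ne0$ and the equations
\begin{equation}
\label{eq:zero}
\ell B=0,\qquad \ell(A-\lambda I)=b\,p
\end{equation}
have no complex solution $(\ell,\lambda,b)$ with $\ell\ne0$ and $\operatorname{Re}\lambda\ge0$.
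\end{definition}
This is the classical condition on the zeros of $(A,B,p)$; see \cite{isidori}. We shall apply it with the Lyapunov function itself as output. At a trim $x\ne x_0$ in $\cB$ the condition $dV\,B\ne0$ is automatic, because $X(x)\in\im B$ and $L_XV(x)<0$.

\begin{lemma}
\label{lem:linear}
Admissibility is an open condition, convex in $P^{-1}$. Moreover:
\begin{enumerate}
\item[i)] If $P$ is admissible and $W=W(P)$, then $W\oplus\im B=\R^n$. If $A_W\xi$ denotes the projection of $A\xi$ on $W$ along $\im B$, then $\xi^\top PA_W\xi<0$ for all $\xi\in W\setminus\{0\}$.
\item[ii)] A row vector $p$ with $pB\ne0$ is minimum phase if and only if it vanishes on $W(P)$ for some admissible $P$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:field}
Let $V$ be a Lyapunov function and $\Gamma\subset\cE\cap\cB$ a compact set containing $x_0$. Assume that $dV$ is minimum phase on $\Gamma\setminus\{x_0\}$. Then there is a continuous field $P$ of admissible matrices on $\cE\cap\cB$, with $P(x_0)=P_0$, such that $dV$ vanishes on $W(P)$ at all trims near $\Gamma$. Except possibly at $x_0$, the field is smooth wherever $F$ and $V$ are.
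\end{lemma}

\begin{theorem}
\label{th:criterion}
Let $k_0$ stabilize the trim $x_0$ with basin $\cB$ and Lyapunov function $V$. Let $K\subset\R^m$ be compact and star-shaped about $0$. Let $\gamma$ be a $C^1$ embedding of a neighborhood of $K$ into $\cE\cap\cB$, with $\gamma(0)=x_0$. Assume that for all $\sigma\in K\setminus\{0\}$:
\begin{enumerate}
\item[a)] $\sigma\cdot\nabla(V\circ\gamma)(\sigma)>0$;
\item[b)] $dV$ is minimum phase at $\gamma(\sigma)$.
\end{enumerate}
Then for every neighborhood $\cN$ of $\Gamma=\gamma(K)$ there is a $C^1$ law $k:M\times\Gamma\to U$, equal to $k_0$ outside a compact subset of $\cN\cap\cB$, with the following properties.
\begin{enumerate}
\item[i)] For each $r\in\Gamma$, $k(\cdot,r)$ stabilizes $r$ with basin $\cB$.
\item[ii)] For every piecewise continuous command $r(t)\in\Gamma$, all solutions starting in $\cB$ eventually remain in $\cN$.
\item[iii)] There are $L_0,C>0$ such that, if $r(t)$ has Lipschitz constant $L\le L_0$ and $x(0)=r(0)$, then $|x(t)-r(t)|\le CL$ for all $t\ge0$.
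\end{enumerate}
\end{theorem}

Blending a global controller with a local controller for a different equilibrium usually creates spurious invariant sets. Condition b) provides a local controller that brings the state to the trim manifold while still decreasing $V$, up to a small correction of $V$. The two controllers then share a Lyapunov function and can be blended. Motion toward $r$, which may increase $V$, takes place only in a thin invariant neighborhood of $\Gamma$.

\subsection{Transfer along an arbitrary path}
With four controllable directions, conditions a) and b) can always be arranged.

\begin{theorem}
\label{th:path}
Let a smooth feedback $k_0$ stabilize $x_0$ with basin $\cB$. Let $x_s$, $0\le s\le1$, be a continuous path in $\cE\cap\cB$. Assume that, for each $s>0$, $F$ is smooth near $x_s$ and
\begin{equation}
\label{eq:rank}
\operatorname{rank}\,[B\ \ AB\ \cdots\ A^{n-1}B]\ge4\quad\text{at }x_s .
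\end{equation}
Then for every neighborhood $\cN$ of the path there is a smooth feedback, equal to $k_0$ outside $\cN$, that stabilizes $x_1$ with basin $\cB$.
\end{theorem}

Nothing is assumed about how the original closed loop behaves along the path. Taking $\cB=\R^n$ gives the following dichotomy.

\begin{corollary}
\label{cor}
Let \eqref{eq:system} be a smooth system on $\R^n$ with $n\ge4$. In each connected component of the set of trims with controllable linearization, either every trim or no trim can be stabilized with basin $\R^n$ by smooth static feedback.
\end{corollary}

\section{A case study: failure of the transfer in dimension three}
\label{sec:counter}

Condition a) fails for every $V$ if an orbit of the original closed loop leaves the path and meets it again farther from $x_0$. Such a return is described by three numbers: two positions on the path and a time. With four controllable directions, a small perturbation removes all returns. With three, a return can be a true obstruction.

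\begin{theorem}
\label{th:counter}
There is a smooth system \eqref{eq:system} on $\R^3$, with $U=\R$, and an embedded arc of trims with controllable linearizations from $x_0$ to $x_1$, such that:
\begin{enumerate}
\item[i)] the feedback $u=0$ stabilizes $x_0$ with basin $\R^3$;
\item[ii)] no continuous static feedback makes $x_1$ globally asymptotically stable.
\end{enumerate}
\end{theorem}

In this example, any stabilizer of $x_1$ forces some orbits to run backward beside the arc. The return, on which the input has no effect, carries them forward again, and at least one orbit circulates forever. Thus the number four in Theorem~\ref{th:path} and Corollary~\ref{cor} cannot be replaced by three.

\section{Control design for aircraft}
\label{sec:aircraft}

Assumption~\ref{as:aero} is in force throughout this section.

\subsection{Equilibria of interest}
We call \emph{powered trim} a state of \eqref{eq:aircraft} with
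\[
g\up=f(v)+Te,\qquad T>0,\qquad \up\ne-e .
\]
Let $\theta\in[0,\pi)$ be the angle between $\up$ and $e$, and put $\sigma=v/\cos(\theta/2)$. The transverse and axial force balances give
\begin{align}
\tan\tfrac\theta2&=\frac{|f_\perp(\sigma)|}{2g},\label{eq:tilt}\\
T&=\cos^2\tfrac\theta2\Big(g-e\cdot f(\sigma)-\frac{|f_\perp(\sigma)|^2}{4g}\Big).\label{eq:thrust}
\end{align}
Replace $\sigma$ by $s\sigma$, $0\le s\le1$, and rotate the body in the plane of $e$ and $f_\perp(\sigma)$ so that \eqref{eq:tilt} holds. If $f_\perp(\sigma)=0$, keep the attitude fixed. This gives a path of equilibria from hover to the trim, which we call its \emph{ray}. For $d=3$ we choose the horizontal inertial axes so that the ray starts at $R=I$.

The last factor of \eqref{eq:thrust} is concave in $s^2$ and positive at both ends. Hence the thrust is positive on the whole ray. The incidence is constant along a ray, so the ray never has to cross the stall.

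We shall require $\bar T$ to exceed the largest thrust on the ray. For a trim with thrust $T$ and $\theta\le\pi/2$, it is enough that $\bar T>g+T$. Indeed, the speed then increases along the ray, so $-e\cdot f\le T$ on it.

\subsection{Hover control}
Let
\begin{equation}
\label{eq:basin}
\cB=\{(v,R): R\text{ is not a rotation by }\pi\}.
\end{equation}
This set is open and dense, and its complement has measure zero. Some states must be left out, since $\R^d\times SO(d)$ is not contractible \cite{bhat}.

On $\cB$, let $\rho$ be the Rodrigues vector of $R$: the rotation axis times the tangent of half the angle. It is a scalar if $d=2$. Put $\varsigma=\sqrt{1+|v|^2}$ and
\begin{equation}
\label{eq:Vh}
V_h=\varsigma-1+a\log(1+|\rho|^2).
\end{equation}
The logarithmic attitude term is borrowed from \cite{tsiotras}.

\begin{lemma}
\label{lem:hover}
Let $\bar T>g$ and $\bar\omega>0$. For all small $\epsilon>0$ and all large $a$, the feedback
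\begin{equation}
\label{eq:hover}
\begin{aligned}
T&=g-\epsilon\tanh(e\cdot v),\\
\omega&=-\frac1a\Big(\frac{g\,(e+\up)\times v}{\varsigma}+\frac{\rho}{1+|\rho|^2}\Big)
\end{aligned}
\end{equation}
extends smoothly to all states, satisfies \eqref{eq:limits}, and stabilizes $(0,I)$ with basin \eqref{eq:basin}. Elsewhere in this basin, $\dot V_h<0$.
\end{lemma}

\subsection{Longitudinal flight}
The planar system has three states, so Theorem~\ref{th:path} does not apply. We verify the hypotheses of Theorem~\ref{th:criterion} directly.

\begin{theorem}
\label{th:plane}
Let $d=2$. Let $\mathcal C$ be a closed cone whose nonzero vectors are restoring. Take a compact set of powered trims with velocities in $\mathcal C$, and let $\Gamma$ be the union of their rays. Let $\bar T$ exceed the largest thrust on $\Gamma$, and let $\bar\omega>0$.

Then there is one $C^1$ law $(T,\omega)=k(v,R,r)$ satisfying \eqref{eq:limits} that stabilizes each $r\in\Gamma$ with basin \eqref{eq:basin}. It equals \eqref{eq:hover} outside any prescribed neighborhood $\cN$ of $\Gamma$, and it has properties ii) and iii) of Theorem~\ref{th:criterion}.
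\end{theorem}

\subsection{Three-dimensional flight}
In space the aircraft has four independent inputs, so \eqref{eq:rank} is automatic. Stabilizability comes from the homogeneity of $f$.

\begin{lemma}
\label{lem:stab}
Let $d=3$. At every trim with restoring velocity, the linearization of \eqref{eq:aircraft} is stabilizable.
\end{lemma}

\begin{theorem}
\label{th:space}
Let $d=3$, and take a powered trim with restoring velocity. Let $\bar T$ exceed the largest thrust on its ray, and let $\bar\omega>0$. Then a smooth static feedback satisfying \eqref{eq:limits} stabilizes this trim with basin \eqref{eq:basin}. It equals \eqref{eq:hover} outside any prescribed neighborhood of the ray.
\end{theorem}

The shape of the body is arbitrary. Beyond Assumption~\ref{as:aero}, nothing is required of $f$ at incidences other than that of the target.

\subsection{From hover to cruise}
In the NACA model of \cite[Sec.~V]{pucci}, which includes stall, $c_D>0$ and $c_L$ is a positive function times $\sin2\alpha$. Thus $\bar c>0$ in \eqref{eq:sym}, and Theorem~\ref{th:plane} applies with $\mathcal C=\R^2$. The level-flight trims are
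\[
\frac{k_a|v|^2}{g}=\frac{\cot\alpha}{\bar c(\alpha)},\qquad T=\frac{g\,c_D(\alpha)}{\bar c(\alpha)\sin\alpha}>0 .
\]
For $0<\alpha_0\le\alpha\le\pi/2$ they form a compact curve from cruise to hover.

One law therefore stabilizes every point of this curve with basin \eqref{eq:basin}. This includes the middle branch and the two folds, where the nondegeneracy assumption of \cite{pucci} fails. By property iii), a slow command along the curve, in either direction, is followed with arbitrarily small velocity and attitude errors. This is consistent with the impossibility found in \cite{pucci}, which concerns a monotone speed profile. Here the command is the trim itself, and the speed is not monotone between the folds.

\section{Conclusions}
A basin of attraction achieved by smooth static feedback can be carried along any path of trims that it contains, provided that the linearizations are stabilizable and have four controllable directions. With three directions this can fail. For aircraft, the basin of hover passes to every powered trim with restoring incidence, before or after stall.

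These are existence results for an exactly known model. The constructed laws may move slowly along the trim manifold and may have large derivatives near it, and we have not estimated either quantity. Fast time-varying references and altitude regulation are not treated. It also remains open whether transfer always holds for systems with three states and two inputs.

\begin{thebibliography}{99}
\bibitem{hua} M.-D. Hua, T. Hamel, P. Morin, and C. Samson, ``A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.
\bibitem{pucci} D. Pucci, ``Analysis and control of aircraft longitudinal dynamics with large flight envelopes,'' arXiv:1608.02505, 2016.
\bibitem{phms} D. Pucci, T. Hamel, P. Morin, and C. Samson, ``Nonlinear feedback control of axisymmetric aerial vehicles,'' \emph{Automatica}, vol.~53, 2015.
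\bibitem{kai} J.-M. Kai, T. Hamel, and C. Samson, ``A unified approach to fixed-wing aircraft path following guidance and control,'' \emph{Automatica}, vol.~108, 2019.
\bibitem{folk} S. Folk, ``Modeling, planning, and control for hybrid UAV transition maneuvers,'' arXiv:2412.06197, 2024.
\bibitem{casau} P. Casau, D. Cabecinhas, and C. Silvestre, ``Hybrid control strategy for the autonomous transition flight of a fixed-wing aircraft,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~21, 2013.
\bibitem{lu} G. Lu, Y. Cai, N. Chen, F. Kong, Y. Ren, and F. Zhang, ``Trajectory generation and tracking control for aggressive tail-sitter flights,'' \emph{Int. J. Robotics Research}, vol.~43, 2024.
\bibitem{rugh} W. J. Rugh and J. S. Shamma, ``Research on gain scheduling,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{coron} J.-M. Coron and E. Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
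\bibitem{mcconley} M. W. McConley, B. D. Appleby, M. A. Dahleh, and E. Feron, ``A computationally efficient Lyapunov-based scheduling procedure for control of nonlinear systems with stability guarantees,'' \emph{IEEE Trans. Automat. Control}, vol.~45, 2000.
\bibitem{leonessa} A. Leonessa, W. M. Haddad, and V. Chellaboina, ``Nonlinear system stabilization via hierarchical switching control,'' \emph{IEEE Trans. Automat. Control}, vol.~46, 2001.
\bibitem{garone} E. Garone and M. M. Nicotra, ``Explicit reference governor for constrained nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
\bibitem{sontag} E. D. Sontag, ``Stability and stabilization: discontinuities and the effect of disturbances,'' arXiv:math/9902026, 1999.
\bibitem{rifford} L. Rifford, ``Stratified semiconcave control-Lyapunov functions and the stabilization problem,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~22, 2005.
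\bibitem{prieur} C. Prieur and L. Praly, ``Uniting local and global controllers,'' in \emph{IEEE Conf. on Decision and Control}, 1999.
\bibitem{wilson} F. W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, 1967.
\bibitem{kurzweil} J. Kurzweil, ``On the inversion of Ljapunov's second theorem on stability of motion,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~24, 1963.
\bibitem{isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems Control Lett.}, vol.~39, 2000.
\bibitem{tsiotras} P. Tsiotras, ``Stabilization and optimality results for the attitude control problem,'' \emph{J. Guidance, Control, and Dynamics}, vol.~19, 1996.
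\bibitem{kz} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.
\end{thebibliography}

\section*{Appendix}

\section*{Proof of Lemma~\ref{lem:linear}}
Let $Z$ have full row rank and kernel $\im B$, and put $Y=P^{-1}$. The vectors with $B^\top P\xi=0$ are $\xi=YZ^\top\zeta$. So $P$ is admissible exactly when
\begin{equation}
\label{eq:lmi}
\zeta^\top ZAYZ^\top\zeta<0\quad\text{for all }\zeta\ne0 .
\end{equation}
This is the standard matrix inequality for stabilizability. It is open, and convex in $Y$.

\subsection*{Item i)}
We have $E=\ker ZA$, so $W=\im YA^\top Z^\top$. By \eqref{eq:lmi}, $ZYA^\top Z^\top$ is invertible, which gives $W\oplus\im B=\R^n$. For $\xi\in W\setminus\{0\}$ write $A_W\xi=YA^\top Z^\top\zeta$. Then $ZA\xi=ZYA^\top Z^\top\zeta$, and $\zeta\ne0$ because $\xi\notin E$. Hence
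\[
\xi^\top PA_W\xi=(ZA\xi)^\top\zeta=\zeta^\top ZAYZ^\top\zeta<0 .
\]

\subsection*{Item ii)}
Suppose that $p$ vanishes on $W$. A solution of \eqref{eq:zero} satisfies $\ell(A_W-\lambda I)=0$ on $W$. By item i), $A_W$ is Hurwitz on $W$. If $\operatorname{Re}\lambda\ge0$, then $\ell$ vanishes on $W$ and on $\im B$, so $\ell=0$.

Conversely, let $p$ be minimum phase and put $H=\ker p$. Since $pB\ne0$, some $A_1=A+B\Lambda_1$ satisfies $pA_1=0$. The system $A_1|_H$ with input space $H\cap\im B$ is stabilizable. Otherwise the Hautus test would give a left eigenvector on $H$, with $\operatorname{Re}\lambda\ge0$, that vanishes on $H\cap\im B$. Extended so as to vanish on $\im B$, it would solve \eqref{eq:zero}.

Thus some $A_2=A+B\Lambda_2$ satisfies $pA_2=0$ and is Hurwitz on $H$. Its kernel is spanned by a vector $\tau\in E\setminus H$. Choose $P$ so that $\tau$ is orthogonal to $H$ and $P|_H$ is a Lyapunov matrix for $A_2|_H$. Then $\xi^\top PA_2\xi<0$ unless $\xi\in\R\tau$, while $\tau^\top PB$ is a nonzero multiple of $pB$. So $P$ is admissible. Finally $W(P)\subset H$, because $\tau\in E$. \qed

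\section*{Proof of Lemma~\ref{lem:field}}
Put $q=\nabla V$. The form $dV$ vanishes on $W(P)$ exactly when $Yq\in E$, where $Y=P^{-1}$. This condition and admissibility are both convex in $Y$. By a partition of unity, it suffices to construct $Y$ near each point $y$ of $\cE\cap\cB$. If $y\notin\Gamma$, take any constant admissible matrix on a neighborhood whose closure misses $\Gamma$.

Let $y\in\Gamma$. If $y\ne x_0$, let $Y_1$ be the inverse of a matrix given by Lemma~\ref{lem:linear}~ii). If $y=x_0$, let $Y_1=P_0^{-1}$. At a trim $x$ near $y$, let $Y_1q+w$ be the Euclidean projection of $Y_1q$ on $E$.

Then $|w|/|q|\to0$ as $x\to y$. For $y\ne x_0$ this is continuity. For $y=x_0$ it holds because $Y_1q=x+o(|x|)$ and $\cE$ is a $C^1$ manifold through $0$. The symmetric matrix
\[
Y=Y_1+\frac{wq^\top+qw^\top}{|q|^2}-\frac{(q^\top w)\,qq^\top}{|q|^4}
\]
therefore tends to $Y_1$, so its inverse is admissible near $y$. It satisfies $Yq=Y_1q+w\in E$. \qed

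\section*{Proof of Theorem~\ref{th:criterion}}
Let $X$ be the closed loop of $k_0$, and take $P$ and $W=W(P)$ from Lemma~\ref{lem:field}. By \eqref{eq:lyap}, condition a) holds for all small $\sigma\ne0$. Let $D'$ and $D$ be the closed neighborhoods of $K$ of radii $\epsilon_0$ and $2\epsilon_0$. They are star-shaped. For small $\epsilon_0$, both a) and $dV|_W=0$ hold on a neighborhood of $D$, the origin being excepted in a).

\subsection*{Step 1: an output that labels the trims}
By Whitney's $C^1$ extension theorem, $\gamma^{-1}$ extends near $\gamma(D)$ to a $C^1$ map whose differential has kernel $W$ at each trim. Let $\sigma(x)$ be a smooth map that is $\eta$-close to it in $C^1$ and has the same value and differential at $x_0$.

Reparametrize $\gamma$ so that $\sigma\circ\gamma$ is again the identity. This is a $C^1$-small change fixing $\gamma(0)$. For small $\eta$, condition a) persists near $D$, and $\sigma(\Gamma)\subset D'$. Replace $P$ by an $\eta$-close smooth function of $\sigma$ with $P(0)=P_0$, keeping $W$ unchanged. Put
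\[
z=x-\gamma(\sigma(x)),\qquad Q=\tfrac12 z^\top P(\sigma(x))\,z .
\]

By Lemma~\ref{lem:linear}~i), $d\sigma\,G$ is invertible near $\gamma(D)$. The $C^1$ law
\[
\kappa(x,\nu)=(d\sigma\,G)^{-1}(\nu-d\sigma\,F_0)
\]
lies in $U$ for $x$ near $\gamma(D)$ and $\nu$ small. The field $F(x,\kappa(x,0))$ vanishes at the trims. Its Jacobian there is $A$ followed by the projection on $\ker d\sigma$ along $\im B$. Also $d\sigma\,z=O(|z|^2)$, and $\ker d\sigma$ is $O(\eta)$-close to $W$. For small $\eta$, Lemma~\ref{lem:linear}~i) shows that $u=\kappa(x,\nu)$ gives, near $\gamma(D)$,
\begin{equation}
\label{eq:cascade}
\dot\sigma=\nu,\qquad \dot Q\le-cQ+C\sqrt Q\,|\nu| .
\end{equation}

\subsection*{Step 2: a common Lyapunov function}
Put $\tilde V(x)=V(\gamma(\sigma(x)))+Q(x)$, so that $\tilde V=V$ at the trims. Fix a cut-off $\beta_1$ equal to one near $D$ and supported in a slightly larger compact set $D''$. In this step $C$ does not depend on $\eta$. We claim that
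\begin{equation}
\label{eq:close}
|d\tilde V-dV|\le C\eta|x|
\end{equation}
on some neighborhood of $\gamma(D'')$, which may depend on $\eta$.

At a trim, $d\tilde V-dV$ vanishes on $E$ and equals $-dV$ on $\ker d\sigma$. Since $dV|_W=0$ and $|dV|\le C|x|$, the bound holds at the trims. With a larger $C$, it extends by continuity near each trim other than $x_0$. At $x_0$ the spaces $E$ and $\ker d\sigma$ are $P_0$-orthogonal, so $\nabla\tilde V=P_0x+o(|x|)$. With \eqref{eq:lyap}, this proves the claim.

Integrating \eqref{eq:close} on the segment from $\gamma(\sigma(x))$ to $x$ gives $|\tilde V-V|\le C\eta|x||z|$. Let $\beta_2$ be a cut-off equal to one near $0$ and to zero on $[1,\infty)$. For small $\delta_1$, the function
\[
V_1=V+\beta_1(\sigma)\,\beta_2(|z|/\delta_1)\,(\tilde V-V)
\]
then satisfies $|dV_1-dV|\le C\eta|x|$. It equals $V$ outside a fixed compact set, on which $|X|\le C|x|$ and $L_XV\le-c|x|^2$. Fix $\eta$ so small that $L_XV_1<0$ on $\cB\setminus\{x_0\}$. The function $V_1$ is proper and equals $\tilde V$ near $\gamma(D)$.

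\subsection*{Step 3: the law}
Let $\beta_3$ be a cut-off equal to one near $D'$ and supported in the interior of $D$. For $r\in\Gamma$ put $\sigma_r=\sigma(r)$, and let $\Psi_r$ be the time-one map of the field $\beta_3(\sigma)\sigma_r$. The segment $[0,\sigma_r]$ lies in $D'$. So $\Psi_r$ is the translation by $\sigma_r$ on a ball about $0$ that does not depend on $r$.

Let $\nu_r$ be the image under $\Psi_r$ of the vector field $-\sigma$. It is smooth in $(\sigma,\sigma_r)$, and all its solutions converge to $\sigma_r$. It equals $\sigma_r-\sigma$ on a ball of fixed radius about $\sigma_r$, and $-\sigma$ outside the support of $\beta_3$.

Let $\chi$ be a cut-off equal to one near $\gamma(D)$. Take its support compact, inside $\cN\cap\cB$, and so small that on it $V_1=\tilde V$, $\kappa(x,0)\in U$, and \eqref{eq:cascade} holds. This is possible if $\epsilon_0$ and $\eta$ were chosen small. Let $\psi$ be a cut-off that is positive on $[0,1)$ and zero on $[1,\infty)$. Define
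\begin{equation}
\label{eq:law}
k(x,r)=(1-\chi)k_0+\chi\,\kappa\big(x,\ \epsilon\,\psi(Q/\delta^2)\,\nu_r(\sigma)\big).
\end{equation}
For small $\epsilon$ this lies in $U$, by convexity. For small $\delta$ we have $\chi=1$ near the compact set
\[
\cT=\{x:\ \sigma(x)\in D,\ Q(x)\le\delta^2\},
\]
whose interior contains $x_0$.

\subsection*{Step 4: convergence}
Consider a point of the support of $\chi$ outside the interior of $\cT$, and apply the second control in \eqref{eq:law} alone. If $Q\ge\delta^2$, then $\nu=0$ and $\dot V_1\le-cQ<0$. Otherwise $\sigma$ is not interior to $D$, so $\nu_r=-\sigma$. By a) and \eqref{eq:cascade},
\[
\dot V_1\le-cQ-\epsilon\psi\,(c'-C\delta),
\]
with $c'>0$ independent of $\delta$. This is negative for small $\delta$.

The control $k_0$ also decreases $V_1$, and $F$ is affine in $u$. Hence under \eqref{eq:law} we have $\dot V_1<0$ at every point of $\cB$ outside the interior of $\cT$. The law does not depend on $r$ there. Since $V_1$ is proper, every solution starting in $\cB$ reaches $\cT$ in finite time.

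The set $\cT$ is forward invariant for every command $r(t)$. Indeed $\dot Q<0$ where $Q=\delta^2$. Near $\partial D$, $\dot\sigma$ is a nonnegative multiple of $-\sigma$, and $D$ is star-shaped. This proves ii).

Let $r$ be constant. Since $\psi(1)=0$, \eqref{eq:cascade} gives $\delta'<\delta$ such that $\dot Q<0$ in $\cT$ whenever $Q\ge\delta'^2$. So $\psi$ is eventually bounded below by a positive constant. Then $\sigma$ follows an orbit of $\nu_r$ up to a change of time, and $\sigma\to\sigma_r$. By \eqref{eq:cascade}, $Q\to0$, so $x\to r$.

Near $r$ we have
\begin{equation}
\label{eq:local}
\dot\sigma=-\epsilon\psi\,(\sigma-\sigma_r),\quad \dot Q\le-cQ+C\sqrt Q\,|\sigma-\sigma_r| .
\end{equation}
Thus $r$ is exponentially stable, and the Jacobian is Hurwitz. The field is unchanged near the complement of $\cB$, so no solution enters $\cB$ from outside. This proves i).

Finally, \eqref{eq:local} holds with $\psi$ bounded below on a neighborhood of $r$ of uniform size. Let $r(t)$ be as in iii). While the solution stays in that neighborhood, \eqref{eq:local} gives $|\sigma-\sigma_r|\le CL$ and then $\sqrt Q\le CL$. For small $L$ it therefore never leaves. This proves iii). \qed

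\section*{Proof of Theorem~\ref{th:path}}
We may take $\cN$ open and contained in $\cB$. Every change of feedback below has compact support in $\cN$. After each use of Theorem~\ref{th:criterion}, we smooth the resulting feedback.

\subsection*{Step 0: reduction to an arc}
By Lemma~\ref{lem:field} with $\Gamma=\{x_0\}$ and Lemma~\ref{lem:linear}~ii), Theorem~\ref{th:criterion} applies when $K$ is a small ball. So we may start from some $x_s$ with $s>0$. It is then enough to work in a connected open subset of $\cE\cap\cN$ on which \eqref{eq:rank} holds and near which $F$ is smooth.

Any two points of this set are joined by a finite chain of smooth embedded arcs. If $m\le2$, the arcs can be taken nowhere tangent to $\im B$. Indeed $E\ne\im B$, since otherwise $\im B$ would be $A$-invariant, contrary to \eqref{eq:rank}. So $\cE$ has local charts whose coordinate directions lie outside $\im B$, and we use coordinate segments.

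By induction it suffices to treat one such arc. Denote it again by $x_s$, with tangent $\tau_s$ and input matrix $B_s$. Let $X$ be the current closed loop and $V$ a smooth Lyapunov function. For $s>0$ we have $X(x_s)\in\im B_s\setminus\{0\}$. Let $\bar u(x)$ be a smooth $U$-valued extension of the trim input to a neighborhood of the arc.

Lemma~\ref{lem:field} with $\Gamma=\{x_0\}$ gives spaces $W_s$, smooth for $s>0$. Let $b_s\ne0$ be the projection of $\tau_s$ on $\im B_s$ along $W_s$. Choose $s_0>0$ so small that
\begin{equation}
\label{eq:start}
dV|_{W_s}=0,\quad dV\,b_s=dV\,\tau_s>0\qquad(0<s\le4s_0),
\end{equation}
and $V(x_s)>V(x_{4s_0})$ for $s>4s_0$. Put $\Gamma'=\{x_s:s_0\le s\le1\}$.

\subsection*{Step 1: the direction of the flow on the arc}
We arrange that
\begin{equation}
\label{eq:dir}
X(x_s)\notin\R_{\ge0}\,b_s\cup\R\tau_s\qquad(s_0\le s\le1).
\end{equation}

Let $m\ge3$. The vectors $a\in\R^m$ with $X(x_s)+B_sa\in\R b_s$ for some $s\in[s_0,1]$ form a smooth image of a two-dimensional set, which is null. Add to the feedback a small $a$ outside this set, multiplied by a cut-off equal to one near $\Gamma'$ and to zero near $x_0$. Then $V$ is still a Lyapunov function. If $X(x_s)$ were parallel to $\tau_s$, we would have $\tau_s=b_s$. So \eqref{eq:dir} holds.

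If $m\le2$, then $\tau_s\notin\im B_s$, and it suffices to obtain $dV\,b_s>0$ for all $s>0$. For $m=1$ this follows from \eqref{eq:start}, since $dV\,B_s\ne0$.

Let $m=2$. Prolong the arc slightly. Take coordinates $(s,y,z)$ near it, with $y\in\R^2$, in which the arc is $y=z=0$ and $\im B_s$ is the $y$-plane. Write $R_\phi$ for the rotation of this plane by $\phi$. Lifting the angle from $b_s$ to $\partial_yV\ne0$, we find a smooth $\phi(s)$, compactly supported in $\{s>4s_0\}$, with $dV\,R_{\phi(s)}b_s>0$ for $0<s\le1$. With $\beta_2$ as in the previous proof, put
\[
\Psi(s,y,z)=\big(s,\ R_{\phi(s)\beta_2(|(y,z)|/\delta)}\,y,\ z\big).
\]
This diffeomorphism fixes the arc and preserves the planes on which $s$ and $z$ are constant. The derivatives of $\Psi$ and $\Psi^{-1}$ are bounded uniformly in $\delta$.

Put $V'=V\circ\Psi$. On the $2\delta$-neighborhood of $\{x_s:s\in\operatorname{supp}\phi\}$, we thus have $|dV'|\le C$ and $|dV'G|\ge c$, uniformly for small $\delta$. There the feedback $\bar u(x)-\epsilon G^\top\nabla V'$ lies in $U$ for a small fixed $\epsilon$. It gives
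\[
\dot V'\le C'\delta-\epsilon c^2<0
\]
for small $\delta$. Blend it with the old feedback by a cut-off supported in that neighborhood and equal to one near the support of $\Psi$. Then $V'$ is a Lyapunov function for the new feedback. It has the same values as $V$ on the arc, it satisfies \eqref{eq:start}, and $dV'b_s>0$. Rename it $V$.

\subsection*{Step 2: removal of returns}
We first slow the flow near $\Gamma'$. The field $X_0=F(x,\bar u(x))$ vanishes on the arc. There, the brackets $\mathrm{ad}^j_{X_0}G_i$, $j<n$, of $X_0$ with the columns of $G$ span the controllable subspace. By \eqref{eq:rank} and compactness, for small $\mu>0$ the corresponding brackets for $X_0+\mu(X-X_0)$ have rank at least four on $\Gamma'$.

On a thin neighborhood of $\Gamma'$ we have $|L_{X_0}V|<\mu|L_XV|$. Replace $X$ by $X_0+h(X-X_0)$, where $h$ is smooth, $\mu\le h\le1$, $h=\mu$ near $\Gamma'$, and $h=1$ outside this neighborhood. The function $V$ is still a Lyapunov function, and \eqref{eq:dir} still holds.

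Let $\Phi_t$ be the flow of the new $X$. A \emph{return} is a triple $(s,s',t)$ with $s,s'\in[s_0,1]$, $t>0$ and $\Phi_t(x_s)=x_{s'}$. Return times are bounded below, because $X$ is nowhere tangent to $\Gamma'$. They are bounded above, because $V$ decreases. Both bounds persist under small perturbations. In particular the returns form a compact set.

At a return, a perturbation $\tilde k$ of the feedback moves the endpoint, to first order, by
\[
\int_0^t\big((\Phi_{t'})_*G\big)(x_{s'})\ \tilde k\big(\Phi_{-t'}(x_{s'})\big)\,dt' .
\]
The orbit segment is embedded, since $V$ decreases along it. We may therefore concentrate $\tilde k$ near any small $t'$. The attainable variations form a linear space. It contains the columns of $((\Phi_{t'})_*G)(x_{s'})$ for all small $t'>0$, and hence their derivatives $(-\mathrm{ad}_X)^jG_i(x_{s'})$ at $t'=0$. So it has dimension at least four.

By compactness, there are smooth $\tilde k_1,\dots,\tilde k_l$, supported in $\cN\setminus\{x_0\}$, with the following property. If $\Phi^a$ is the flow after adding $\sum a_i\tilde k_i$ to the feedback, the $C^1$ map
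\[
(s,s',t,a)\mapsto\Phi^a_t(x_s)-x_{s'}
\]
has rank at least four at all its zeros with $t>0$ and $a$ small. These zeros lie in countably many $C^1$ submanifolds of dimension $l+3-4<l$. Their projection on the space of $a$ is null. A small $a$ outside this projection gives a closed loop with no return, for which $V$ and \eqref{eq:dir} remain valid.

\subsection*{Step 3: a new Lyapunov function}
By \eqref{eq:start}, \eqref{eq:dir} and $W_s\oplus\im B_s=\R^n$, for each $s>0$ there is a row vector $p_s$ with
\[
p_s|_{W_s}=0,\qquad p_s\tau_s=p_sb_s>0,\qquad p_sX(x_s)<0 .
\]
These conditions are convex. So $p_s$ can be chosen smooth in $s$, and equal to $dV(x_s)$ for $s\le3s_0$. Put $w_s=\int_0^sp_{s'}\tau_{s'}\,ds'$ and $c_0=V(x_{2s_0})$.

We seek a $C^1$ function $V'$ that equals $V$ on $\{V\le c_0\}$ and for large $V$, decreases strictly along $X$ away from $x_0$, and satisfies
\begin{equation}
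\label{eq:jet}
V'(x_s)=w_s,\qquad dV'(x_s)=p_s .
\end{equation}
Each nonconstant orbit in $\cB$ crosses each positive level of $V$ once. This identifies $\cB\setminus\{x_0\}$ with $S\times(0,\infty)$, where $S=\{V=c_0\}$ labels the orbits and the second coordinate is $V$. We solve the problem near each orbit.

If the orbit misses $\{x_s:s\ge3s_0\}$, so do nearby orbits, and we take $V'=V$. Otherwise it contains some $x_{s_*}$ with $s_*\ge3s_0$. As there is no return, nearby orbits meet $\Gamma'$ only near $x_{s_*}$. The rest of the arc lies in $\{V\le c_0\}$, where \eqref{eq:jet} already holds.

Near $x_{s_*}$, take any function satisfying \eqref{eq:jet}; one exists since $dw_s/ds=p_s\tau_s$. Its derivative in the second coordinate is positive near $x_{s_*}$. Both $V(x_{s_*})$ and $w_{s_*}$ exceed $c_0$. We can therefore extend this germ along the nearby orbits, with positive derivative in the second coordinate, so that it equals $V$ for $V\le c_0$ and for large $V$.

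Glue these local solutions by a finite partition of unity on $S$. Its functions are constant on orbits, so the strict decrease is preserved. So is \eqref{eq:jet}, because the local solutions have the same value and differential on the arc.

The function $V'$ is a Lyapunov function. It increases along the arc, and $dV'(x_s)$ is minimum phase by Lemma~\ref{lem:linear}~ii). Extend the arc to a chart $\gamma$ of $\cE$, and apply Theorem~\ref{th:criterion} with $K=[0,1]\times\{0\}$ and $r=x_1$. \qed

\section*{Proof of Theorem~\ref{th:counter}}

\subsection*{Construction, and item i)}
Let $\beta(y_2,y_3)$ be a cut-off equal to one near $0$ and positive exactly on $(-1,1)^2$. Consider the model
\begin{equation}
\label{eq:model}
\dot y_1=\beta y_2,\qquad \dot y_2=\beta y_3,\qquad \dot y_3=w(y)+\beta u .
\end{equation}
Here $w$ is smooth, $w=-y_1-3y_2-3y_3$ near $0$, $w<0$ on the positive $y_1$-axis, and $w=-1$ for $y_1\ge1/2$. Every point of the axis is a trim with controllable linearization. We embed in $\R^3$ a neighborhood of the segment $0\le y_1\le12$ of the axis and of the box $\Pi=[1,12]\times[-1,1]^2$.

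Let $X_*$ be the Hurwitz linear field that equals the drift of \eqref{eq:model} near $0$. Identify $\R^3\setminus\{0\}$ with $S^2\times\R$ so that $X_*=-\partial_h$, where $h$ is the last coordinate. Let $j$ immerse the strip $[1,12]\times[-1,1]$ in $S^2$ as a band with one loop, whose only self-overlap is
\[
j(y_1,y_2)=j(10+y_2,\ 3-y_1),\qquad 2\le y_1\le4 .
\]
Map the box by $y\mapsto\big(j(y_1,y_2),\ y_3-y_1/2\big)$. Over the overlap, the first passage has $h\ge-3$ and the second has $h\le-7/2$. So this map embeds a neighborhood of $\Pi$.

The transported drift satisfies $\dot h=-1-\beta y_2/2<0$. Blend it with $X_*$ by a cut-off supported near the box. The resulting field $F_0$ equals the transported drift near the box, and it decreases $h$. So the origin is globally asymptotically stable, with a Hurwitz Jacobian.

Near $0$, take the embedding to be the identity. Join the two embedded pieces of the axis by an arc transverse to $F_0$. Choose it to avoid the rest of the box and the space between the two passages. By the flow-box theorem, the embedding extends along a thin tube about this arc, sending the drift of \eqref{eq:model} to $F_0$. The only compatibility condition is that the orientations at the two ends agree. We ensure it beforehand, by composing $j$ with a reflection if necessary.

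Let $G$ be the transported field $\beta\partial_{y_3}$, extended by zero with a cut-off. Let $x_0$ be the origin and $x_1$ the image of $(12,0,0)$. Item i) holds. Between the two passages we have $F_0=X_*$ and $G=0$. Thus, for every input and for $2\le y_1\le4$, the flow carries
\begin{equation}
\label{eq:handle}
(y_1,y_2,-1)\quad\text{to}\quad(10+y_2,\ 3-y_1,\ 1).
\end{equation}

\subsection*{Item ii)}
Suppose that a continuous feedback makes $x_1$ globally asymptotically stable. By \cite{kurzweil} the closed loop has a smooth strict Lyapunov function, so we may take the feedback smooth away from $x_1$.

On the axis, $\dot y_3$ vanishes only at $x_1$. An asymptotically stable zero of a field in $\R^3$ has index $-1$ \cite{kz}. Near $x_1$ the field is $(y_2,y_3,\dot y_3)$, whose index is that of the scalar function $\dot y_3(y_1,0,0)$. Hence
\begin{equation}
\label{eq:sign}
\dot y_3(y_1,0,0)>0\qquad(1\le y_1<12).
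\end{equation}

We now use a shooting argument of Wa\.zewski type; see \cite{conley}. Let $\Omega$ be the union of the half box
\[
\{3<y_1<11,\ -1<y_2<0,\ |y_3|<1\}
\]
and of the closed orbit segments \eqref{eq:handle} with $3<y_1<4$ and $-1<y_2<0$. This set is open and connected, and $x_1\notin\overline\Omega$. So every orbit starting in $\Omega$ has a first exit point.

There is no exit through $y_3=1$, where $\dot y_3=-1$. There is none through $y_1=11$, since $\dot y_1\le0$ in the half box. There is none through $y_2=-1$ or through the sides of the added tube, which consist of orbits. An exit through $y_2=0$ requires $y_3>0$. Indeed, $y_2$ cannot increase where $y_3<0$, and by \eqref{eq:sign} an orbit reaching the axis comes from $y_2>0$. Every exit is therefore of one of two types:
\begin{itemize}
\item[(I)] through $y_2=0$ with $0<y_3<1$, or through $y_1=3$;
\item[(II)] through $y_3=-1$ with $y_1\ge4$ and $-1<y_2<0$.
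\end{itemize}
The types are disjoint. Both occur, for initial points close to the corresponding faces.

We claim that each type is taken on an open set of initial points. The crossings of the faces are transversal, so only two edges need attention.

Suppose that an orbit exits at $y_1=3$, $y_3=-1$. By \eqref{eq:handle}, it later reaches $y_2=0$, $y_3=1$, and then moves into $y_2>0$. A nearby orbit either exits through $y_1=3$, or follows the tube and then exits through $y_2=0$. Both exits are of type (I).

Suppose that an orbit exits at $y_1=4$, $y_3=-1$. It later reaches $y_2=-1$, $y_3=1$ with $9<y_1<10$, and descends at constant $(y_1,y_2)$ across $y_3=-1$. A nearby orbit either exits at once with $y_1\ge4$, or follows this route and exits through $y_3=-1$ with $y_1>8$. Both exits are of type (II).

So the connected set $\Omega$ is the union of two disjoint nonempty open sets, a contradiction. \qed

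\section*{Proof of Lemma~\ref{lem:hover}}
The vector $\rho/(1+|\rho|^2)$ corresponds to the skew matrix $(R-R^\top)/4$, so it is smooth on $SO(d)$. We have $|T-g|\le\epsilon$ and $|\omega|\le(2g+1)/a$, which gives \eqref{eq:limits}.

The Rodrigues kinematics and Cayley's identity $I-R^\top=\hat\rho(I+R^\top)$ give
\begin{gather*}
\tfrac{d}{dt}\log(1+|\rho|^2)=\rho\cdot\omega,\\
v\cdot(e-\up)=\rho\cdot\big((e+\up)\times v\big).
\end{gather*}
Therefore
\begin{equation}
\label{eq:Vhdot}
\dot V_h=\frac{v\cdot f(v)-\epsilon\,(e\cdot v)\tanh(e\cdot v)}{\varsigma}-\frac{|\rho|^2}{1+|\rho|^2}.
\end{equation}
This is negative except at hover, and $V_h$ is proper on $\cB$. So all of $\cB$ is attracted. The same identities show that $\rho\cdot\omega$ is bounded. Hence no solution enters $\cB$ from outside.

Along the linearized closed loop, $\frac12|v|^2+a|\rho|^2$ has derivative $-\epsilon(e\cdot v)^2-|\rho|^2$. If this vanishes identically, then $\omega=0$, so $e\times v=0$ and $v=0$. By LaSalle's principle the Jacobian is Hurwitz. \qed

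\section*{Proof of Theorem~\ref{th:plane}}
Take $e=(1,0)$. Let $\theta\in(-\pi,\pi)$ now be the signed angle of $R$, so that $\rho=\tan(\theta/2)$. Write $N=f_2$ and $N_i=\partial N/\partial v_i$. Put
\[
H=N(v)+g\sin\theta,\qquad \ell=dv_2+v_1\,d\theta .
\]
The form $\ell$ spans the annihilator of the input directions, and $\ell F=H$. So the equilibria are given by $H=0$, and $\ell A=dH$ at each of them. They are parametrized by the $C^1$ embedding
\[
\gamma:\quad \rho=-\frac{N(\sigma)}{2g},\qquad v=\frac{\sigma}{\sqrt{1+\rho^2}} .
\]
We have $\Gamma=\gamma(K)$ with $K\subset\mathcal C$ compact and star-shaped. We apply Theorem~\ref{th:criterion} to the feedback \eqref{eq:hover}, with $a$ large.

\subsection*{Step 1: monotonicity}
Since $N$ is homogeneous of degree two,
\[
\sigma\cdot\nabla(V_h\circ\gamma)=\frac{|v|^2\cos\theta}{\varsigma}+2a(1-\cos\theta).
\]
This is positive on $K\setminus\{0\}$ if $2a>\max_\Gamma|v|$.

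\subsection*{Step 2: absence of unstable zeros}
We claim that, for large $a$, the equation
\begin{equation}
\label{eq:planezero}
dH-\lambda\ell=b\,\varsigma\,dV_h
\end{equation}
has no real solution $(\lambda,b)$ with $\lambda\ge0$ at any point of $\Gamma$ other than hover. At such a point $v\ne0$ and $\rho=-N/(g(1+\cos\theta))$. The components of \eqref{eq:planezero} are
\begin{gather}
N_1=bv_1,\qquad N_2-\lambda=bv_2,\label{eq:c12}\\
g\cos\theta-\lambda v_1+\frac{a\,\varsigma\,bN}{g(1+\cos\theta)}=0 .\label{eq:c3}
\end{gather}
With Euler's identity $v_1N_1+v_2N_2=2N$, \eqref{eq:c12} gives
\begin{gather*}
b|v|^2=2N-\lambda v_2,\qquad \lambda v_1=v_1N_2-v_2N_1,\\
|v|^2N_2=2v_2N+\lambda v_1^2 .
\end{gather*}

The cone $\mathcal C$ is closed and restoring. So $\min(2v_2N,|v|^2N_2)\le-c|v|^3$ on it, for some $c>0$. By the last identity and $\lambda\ge0$, the minimum is $2v_2N$. Thus $v_2N<0$ and $|N|\ge c|v|^2/2$. It follows that
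\[
bN\ge\frac{2N^2}{|v|^2}\ge\frac{c^2}{2}|v|^2 .
\]
Also $|\lambda v_1|\le C|v|^2$. Finally $g\cos\theta\ge-C|v|^2$ on $\Gamma$, since $|v|$ is bounded below on the compact part of $\Gamma$ where $\cos\theta\le0$. These constants do not depend on $a$. The left side of \eqref{eq:c3} is therefore at least
\[
\Big(\frac{ac^2}{4g}-2C\Big)|v|^2,
\]
which is positive for large $a$. This proves the claim.

An uncontrollable eigenvalue $\lambda$ satisfies $dH=\lambda\ell$ and is real. The case $b=0$ of the claim, with Lemma~\ref{lem:hover} at hover, thus gives $\Gamma\subset\cE$. By openness, $\gamma$ maps a neighborhood of $K$ into $\cE$.

\subsection*{Step 3: a strict Lyapunov function}
The function $V_h$ does not satisfy the quadratic bound in \eqref{eq:lyap}. Let $\beta$ be a cut-off with compact support in $\cB$, equal to one near hover, and put
\[
V=V_h+\mu\beta\,v_2H .
\]
Near hover, \eqref{eq:Vhdot} gives $\dot V_h\le-c(v_1^2+\theta^2)$. Moreover
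\[
\tfrac{d}{dt}(v_2H)=g^2\theta^2-\frac ga\,v_2\Big(2gv_2+\frac\theta2\Big)+O(|(v,\theta)|^3).
\]
So $\frac{d}{dt}(v_2H)\le C(v_1^2+\theta^2)-cv_2^2$ on a fixed neighborhood of hover. On the rest of the support of $\beta$, $\dot V_h$ is bounded away from zero. Hence $V$ is a Lyapunov function for small $\mu>0$. It equals $V_h$ at the trims, so condition a) holds.

At the trims, $dV=dV_h+\mu\beta v_2\,dH$. Suppose that b) fails at a point of $\Gamma$ other than hover. Then $dH-\lambda\ell=b\,dV$ with $\operatorname{Re}\lambda\ge0$. The real forms $\ell$ and $dV$ are independent, so $\lambda$ and $b$ are real. With $q=1-\mu\beta bv_2$ we obtain
\[
q\,dH-\lambda\ell=b\,dV_h .
\]
If $q>0$, division by $q$ contradicts Step~2. If $q\le0$, then $bv_2>0$ and $|q|\le\mu bv_2$. The $dv_2$-component then gives
\[
bv_2/\varsigma=qN_2-\lambda\le\mu bv_2|N_2| .
\]
So $\mu\varsigma|N_2|\ge1$, which is false on $\Gamma$ for small $\mu$. Thus b) holds, and Theorem~\ref{th:criterion} applies. \qed

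\section*{Proof of Lemma~\ref{lem:stab}}
Put $J=Df(v)$ and vary the attitude by $\delta R=R\hat\xi$. The linearization is
\[
\delta\dot v=J\delta v-g\,\up\times\xi+v\times\omega+e\,\delta T,\qquad \dot\xi=\omega .
\]
Let $(\ell,\ell')\in\mathbb C^3\times\mathbb C^3$ be a left eigenvector, with eigenvalue $\lambda$, that annihilates the inputs. We extend the dot and cross products bilinearly. Then $\ell'=-\ell\times v$, so $\ell\ne0$, and
\[
\ell\cdot e=0,\qquad J^\top\ell=\lambda\ell,\qquad \ell\times(\lambda v-g\up)=0 .
\]
By the first two equations, $\lambda$ is an eigenvalue of $\partial f_\perp/\partial v_\perp$. If this matrix is Hurwitz, we are done.

Otherwise $v_\perp\cdot f_\perp<0$. By the third equation, $\lambda v-g\up$ is a multiple of $\ell$, hence orthogonal to $e$. By the force balance it equals $\lambda v_\perp-f_\perp$. Euler's identity $Jv=2f$ gives $\ell\cdot(\lambda v_\perp-2f_\perp)=0$. Therefore $(\lambda v_\perp-f_\perp)\cdot(\lambda v_\perp-2f_\perp)=0$, that is,
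\[
|v_\perp|^2\lambda^2-3(v_\perp\cdot f_\perp)\lambda+2|f_\perp|^2=0 .
\]
All three coefficients are positive, so $\operatorname{Re}\lambda<0$. \qed

\section*{Proof of Theorem~\ref{th:space}}
By Lemma~\ref{lem:hover}, the feedback \eqref{eq:hover} stabilizes hover with basin \eqref{eq:basin}. Along the ray, $R$ is a rotation by less than $\pi$, so the ray lies in this basin. Its trim inputs satisfy \eqref{eq:limits}.

After the initial point, the velocity on the ray is a positive multiple of the target velocity. It is therefore restoring, and the system is smooth near it. By Lemma~\ref{lem:stab}, the ray lies in $\cE$. The input matrix has rank four, so \eqref{eq:rank} holds. Theorem~\ref{th:path} gives the required feedback. \qed

\end{document}
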